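\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\avg}{avg}

\title{\bf A Sharp Computational Threshold for\\ Robust Q-learning with Many Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Q-learning models only the blip functions, which determine the optimal dynamic treatment regime, and leaves the main effects unrestricted. We ask when such a model can be learned in time polynomial in the number of stages. Treatments are binary, the outcome is bounded, the blips are correctly specified linear functions of bounded, nondegenerate tailoring variables, and the trial may adapt to earlier patients. Let $\Gamma$ bound the factor by which a change of regime can alter the distribution of the tailoring variables at any one stage. The answer changes at $\Gamma=3+2\sqrt2$. Below this value we give a polynomial-time design and estimator for tailoring variables that are categorical or of fixed dimension. Above it, even with one binary tailoring variable, no polynomial-time procedure can reliably choose the first treatment unless $\mathrm{NP}\subseteq\mathrm{BPP}$, although polynomially many patients suffice. When the blips depend only on response status and all response rates lie in $[p,1-p]$, the threshold is $p=(2-\sqrt2)/4\approx0.146$.
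\end{abstract}

\section{Introduction}

Patients with a chronic condition are treated many times, and each choice can take account of how they have fared so far. A dynamic treatment regime prescribes these choices, one rule per stage. The optimal rule depends only on the blip function, which is the effect of the current treatment when later treatments are chosen optimally (Murphy, 2003; Robins, 2004). The rest of the Q-function, the main effect of the history, is a nuisance. It is also the harder part to model, because it accumulates the consequences of all later decisions.

Standard Q-learning relies on models for both parts. A-learning, g-estimation and dynamic weighted least squares remain consistent under a wrong main effect model if the treatment probabilities are known (Murphy, 2003; Robins, 2004; Wallace and Moodie, 2015). The robust Q-learning method of Ertefaie et al.\ (2021) removes the main effects with the transformation of Robinson (1988) and allows the remaining nuisance functions to be fitted by machine learning. Part of their motivation is that misspecification compounds as stages are added, but their theory covers two stages. For $T$ stages, the error bound of Lewis and Syrgkanis (2021) for a closely related estimator grows geometrically in $T$ unless a sum of cross-stage covariances is small. Such amplification is known to occur in offline reinforcement learning (Wang et al., 2021), and Proposition~\ref{prop} shows that it affects robust Q-learning in a simple randomized trial.

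One might hope for a remedy from a better estimator, or from a trial that adapts to earlier patients (Cheung et al., 2015). Adaptive learning is efficient for one stage with an arbitrary main effect (Krishnamurthy et al., 2018), and for many stages when the whole Q-function depends on a few strata (Dong et al., 2019). The hardness results of Weisz et al.\ (2022) and Kane et al.\ (2022, 2023) for linear Q-functions need a growing number of features. The classical hardness of optimizing over memoryless rules (Littman, 1994) allows those rules to omit information relevant to the decision. None of these results says what happens when a small blip model is correct and the main effects are free.

In this paper we answer that question in terms of one parameter. Let $\Gamma$ bound the relative risk, between any two regimes, of any event defined by the tailoring variables at a single stage. Corollary 1 of Ertefaie et al.\ (2021) concerns the case in which the first treatment has no effect on the later tailoring variables, which corresponds to $\Gamma=1$. For categorical or fixed-dimensional tailoring variables with nonsingular second moments, we show that an adaptive trial can estimate all blips in time polynomial in $T$ whenever $\Gamma<3+2\sqrt2\approx5.83$. Delayed effects need not decay, the process need not be Markov, and treatments may be tied. For every $\Gamma>3+2\sqrt2$ the problem is NP-hard, even when each blip has one coefficient and the only covariate is a binary response indicator. The obstacle is computational, since polynomially many patients still suffice. It is also specific to robustness: if the main effects depend only on response status too, ordinary Q-learning works for every $\Gamma$.

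Our procedure combines the regret identity of Murphy (2003), Gaussian rounding of a semidefinite program (Goemans and Williamson, 1995) and online gradient descent (Zinkevich, 2003). The hardness proof follows Guruswami et al.\ (2016) and Bri\"et et al.\ (2017) in encoding smooth label cover (Khot, 2002) as a subspace whose elements look Gaussian on unsatisfiable instances. We need an $\ell_1$ version of that property and prove it here, using padding in the spirit of Moshkovitz (2014). We then turn the subspace into a trial by steering response rates with the approachability strategy of Blackwell (1956). The device of shrinking the observable signal until a simulator can ignore it is taken from Weisz et al.\ (2022) and Kane et al.\ (2022).

\section{Notation and Formulation}

A patient's trajectory is $(X_1,A_1,\dots,X_T,A_T,Y)$, with covariates $X_t$, treatments $A_t\in\{0,1\}$ and an outcome $Y\in[0,1]$ to be maximized. The history at stage $t$ is $H_t=(X_1,A_1,\dots,X_t)$. A \emph{law} specifies the conditional distribution of each $X_t$, and of $Y$, given everything before it. A \emph{regime} $\pi$ is a sequence of possibly randomized rules for choosing $A_t$ from $H_t$. We write $P^\pi$ and $\E^\pi$ for probabilities and expectations under $\pi$, and put $V(\pi)=\E^\pi Y$ and $V^*=\max_\pi V(\pi)$. The \emph{balanced trial} assigns every treatment by an independent fair coin.

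The Q-functions are $Q_T(H_T,A_T)=\E(Y\mid H_T,A_T)$ and
\[
Q_t(H_t,A_t)=\E\bigl\{\max_aQ_{t+1}(H_{t+1},a)\mid H_t,A_t\bigr\},\qquad t<T.
\]
Write $Q_t(h,a)=\eta_t(h)+a\Delta_t(h)$. The main effects $\eta_t$ are unrestricted. The blips are modeled as
\begin{equation}\label{model}
\Delta_t(H_t)=S_t^\top\beta_t,
\end{equation}
where the vector of tailoring variables $S_t\in\R^d$ is a known function of $H_t$. Let $D=dT$ and stack the coefficients in $\beta\in\R^D$.

A \emph{procedure} is a randomized algorithm that enrolls independent patients in sequence. It may use all earlier data to assign each treatment, and it spends at least one step on each assignment. The class BPP consists of the decision problems solvable in randomized polynomial time with bounded error. It is a standard conjecture that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Throughout, $\|\cdot\|$ and $\ip\cdot\cdot$ are the Euclidean norm and inner product for vectors and the Frobenius ones for matrices, $I(\cdot)$ is an indicator, and $\avg$ is an unweighted average.

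\section{A Convex Formulation of Robust Q-learning}

\subsection{Estimating equations free of main effects}

The regret of the stage $t$ treatment is
\[
r_t=\max_aQ_t(H_t,a)-Q_t(H_t,A_t)=\tfrac12\{|\Delta_t(H_t)|-(2A_t-1)\Delta_t(H_t)\}.
\]
The definition of $Q_t$ makes the expected regrets telescope, so that
\begin{equation}\label{regret}
\E^\pi\Bigl(Y+\sum_{t=1}^Tr_t\Bigr)=V^*\qquad\text{for every regime }\pi.
\end{equation}
Suppose that each patient draws a mean zero vector $\zeta$ at enrollment and then follows a regime determined by $\zeta$. By \eqref{regret}, $\E\{\zeta(Y+\sum_tr_t)\}=0$. Thus $\zeta$ plays the role of the centered treatment in Robinson's transformation, except that it is shared by all stages.

Suppose for now that each $S_t$ takes at most $K$ known values. A \emph{cell} is a pair $c=(t,s)$ of a stage and a possible value of $S_t$, and $N\le KT$ is the number of cells. Let $s_c\in\R^D$ equal $s$ in block $t$ and zero elsewhere. We introduce one extra coordinate per cell to stand for the absolute blip. For $\theta=(b,m)\in\R^D\times\R^N$, define a patient's regressor $U$ by
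\[
U^\top\theta=\tfrac12\sum_{t=1}^T\bigl\{m_{(t,S_t)}-(2A_t-1)S_t^\top b_t\bigr\}.
\]
With $\theta^*=(\beta,(|s_c^\top\beta|)_c)$, the estimating equation becomes linear:
\begin{equation}\label{ee}
\E(\zeta Y)+Z\theta^*=0,\qquad Z=\E(\zeta U^\top).
\end{equation}
The difficulty now lies in the nonconvex constraints $m_c=|s_c^\top b|$.

\subsection{Relaxing the constraints}

If two parameter values satisfy these constraints, their difference $(b,m)$ satisfies $|m_c|\le|s_c^\top b|$ in every cell. We keep only the second moment version of this property. For a symmetric matrix $C$ of order $D+N$, let $C_{bb}$ be its leading $D\times D$ block and let $C_{cc}$ be the diagonal entry belonging to $m_c$. Define
\[
\mathcal K=\{C\succeq0:\ C_{cc}\le s_c^\top C_{bb}s_c\text{ for all }c\},\qquad
\mathcal C=\{C\in\mathcal K:\ \tr C_{bb}=1\}.
\]
A matrix $C\in\mathcal C$ describes a possible pattern of estimation errors, and $\ip{Z^\top Z}{C}$ measures how clearly \eqref{ee} would detect it. To detect a given $C$, we draw a Gaussian vector $b$ with covariance $C_{bb}$ and treat the patient as though $b$ were the true parameter. The Gaussian law does not preserve the pointwise bounds $|m_c|\le|s_c^\top b|$. Lemma~\ref{lem:sym} shows that this costs at most a factor $\sqrt2$, and that factor determines the threshold.

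\section{Adaptive robust Q-learning: the procedure and its limits}

\subsection{Design and estimation}\label{sec:alg}

The trial has $M$ cohorts of $n$ patients each. Choose any $C_1\in\mathcal C$, and do the following for $j=1,\dots,M$.
\begin{enumerate}
\item Each patient in cohort $j$ independently draws $\zeta\sim N(0,I_D)$, sets $b=\{(C_j)_{bb}\}^{1/2}\zeta$, and receives $A_t=I(S_t^\top b_t>0)$ at every stage.
\item Compute the cohort averages $\hat y_j$ of $\zeta Y$ and $\hat Z_j$ of $\zeta U^\top$, and put $G_j=\hat Z_j^\top\hat Z_j$.
\item Let $C_{j+1}$ be the point of $\mathcal C$ nearest to $C_j-4KT^{-1}M^{-1/2}G_j$.
\end{enumerate}
The update moves the design toward errors that earlier cohorts would not detect. It does not use the outcomes.

At the end of the trial, given a bound $B$, minimize
\begin{equation}\label{sdp}
\avg_j\bigl\{\|\hat y_j\|^2+2\hat y_j^\top\hat Z_j\theta+\ip{G_j}{\Theta}\bigr\}
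\end{equation}
over vectors $\theta=(b,m)$ and matrices $\Theta$ such that
\[
\Theta\in\mathcal K,\qquad\Theta\succeq\theta\theta^\top,\qquad\tr\Theta_{bb}\le B,\qquad m_c\ge|s_c^\top b|\ \text{ for all }c.
\]
The estimator $\hat\beta$ is the $b$ part of a minimizer. The estimated regime $\hat\pi$ assigns $I(S_t^\top\hat\beta_t>0)$.

Step 3 and \eqref{sdp} are semidefinite programs over bounded sets. Coordinates $m_c$ with $s_c=0$ are forced to vanish, and once they are deleted both programs have explicit strictly feasible points. They can therefore be solved in time polynomial in their size and in the number of digits required (Gr\"otschel et al., 1988). We describe the procedure in exact arithmetic. Computing the solutions and the Gaussian draws to polynomially many digits changes the inequalities in the proof by exponentially small amounts.

\subsection{Theoretical results}

We use the following assumptions, in which $\lambda$ and $\Gamma$ are known.

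\begin{assumption}\label{a:model}
Model \eqref{model} holds at every stage, and $\|S_t\|\le1$.
\end{assumption}
\begin{assumption}\label{a:design}
In the balanced trial, $\E(S_tS_t^\top)\succeq\lambda I_d$ for every $t$, where $\lambda>0$.
\end{assumption}
\begin{assumption}\label{a:gamma}
$P^\pi(S_t\in E)\le\Gamma P^{\pi'}(S_t\in E)$ for all stages $t$, Borel sets $E$ and regimes $\pi,\pi'$.
\end{assumption}
\begin{assumption}\label{a:finite}
Each $S_t$ takes values in a known set of at most $K$ points.
\end{assumption}

Assumption~\ref{a:design} is a quantitative form of the positive definiteness condition of Ertefaie et al.\ (2021). Assumption~\ref{a:gamma} restricts only the marginal law of $S_t$. Likelihood ratios for whole histories may be exponentially large or infinite. Assumption~\ref{a:finite} is removed for fixed $d$ in Section~\ref{sec:cont}. Put $\rho=(\Gamma-1)/(\Gamma+1)$, so that $\Gamma<3+2\sqrt2$ if and only if $\sqrt2\rho<1$.

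\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{a:model}--\ref{a:finite} hold with $\Gamma<3+2\sqrt2$. Let
\[
\kappa=(1-\sqrt2\rho)\lambda/10,\qquad M=\lceil(32DKT/\kappa^2)^2\rceil,\qquad B=2T/\lambda.
\]
If $\alpha\in(0,1)$ and $n\ge8MD^2KT/(\alpha\kappa^2)$, then with probability at least $1-\alpha$,
\[
\|\hat\beta-\beta\|\le\frac{24DT}{\kappa\sqrt{\alpha n}}
\qquad\text{and}\qquad V^*-V(\hat\pi)\le\sqrt T\,\|\hat\beta-\beta\|.
\]
The running time is polynomial in $n$, $d$, $K$, $T$ and $1/\kappa$.
\end{theorem}

The next result shows that the constant $3+2\sqrt2$ cannot be improved by any efficient design or estimator.

\begin{theorem}\label{thm:hard}
Fix $\Gamma>3+2\sqrt2$ and let $p=1/(1+\Gamma)$. There is a constant $\varepsilon_\Gamma>0$ with the following property. Consider the laws in which $X_t=S_t$ and $Y$ are binary, $\Delta_t=\beta_tS_t$, $|\beta_1|=\varepsilon_\Gamma$, $P(S_1=1)=1/2$, and
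\[
p\le P(S_t=1\mid H_{t-1},A_{t-1})\le1-p\qquad\text{for all }t\ge2\text{ and all histories}.
\]
If a procedure runs in time polynomial in $T$ and returns the sign of $\beta_1$ with probability at least $2/3$ under each of these laws, then $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if the procedure may query the displayed conditional probabilities exactly.
\end{theorem}

These laws satisfy Assumptions \ref{a:model}--\ref{a:finite} with $d=1$, $K=2$ and $\lambda=p$, and their first-stage effect does not shrink with $T$. In the laws that we construct, response rates are steered so that later regrets offset whatever was gained or lost earlier. Any trajectory on which this compensation fails certifies the answer to an NP-hard problem. With unlimited computation there is no such obstacle, as in other problems with low rank structure (Jiang et al., 2017).

\begin{theorem}\label{thm:info}
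Suppose that Assumptions \ref{a:model}--\ref{a:finite} hold with any finite $\Gamma$. If running time is unrestricted, the sample size and error bounds of Theorem~\ref{thm:upper} can be attained with $\kappa=(1-\rho)\lambda/4$ and with $D$ replaced by $D+N$.
\end{theorem}

A common tailoring variable in sequentially randomized trials is a response indicator $R_t\in\{0,1\}$. For $0<p\le1/2$, let $\mathcal P(p)$ be the class of laws in which $\Delta_t$ depends on the history only through $R_t$, and $P^\pi(R_t=1)\in[p,1-p]$ for all $t$ and $\pi$. A procedure \emph{learns} $\mathcal P(p)$ if, given $T$ and $\varepsilon$, it returns a table of treatments by stage and response whose value is at least $V^*-\varepsilon$ with probability at least $2/3$, under every law in the class.

\begin{cor}\label{cor:resp}
Let $p^*=(2-\sqrt2)/4$. For each fixed $p$, the class $\mathcal P(p)$ can be learned from a number of patients polynomial in $T$ and $1/\varepsilon$. If $p>p^*$, it can be learned in polynomial time. If $p<p^*$, it cannot be learned in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
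\end{cor}

Thus response rates known to lie between 15\% and 85\% make the problem tractable. Bounds of 14\% and 86\% leave it NP-hard.

\subsection{Generalization to continuous tailoring variables}\label{sec:cont}

Without Assumption~\ref{a:finite}, choose $h\le\sqrt\lambda/4$ and round each coordinate of $S_t$ toward zero to a multiple of $h/\sqrt d$. The rounded vector takes at most $K=\lceil1+2\sqrt d/h\rceil^d$ values. Use it in the design and in \eqref{sdp}, and use the original $S_t$ in $\hat\pi$.

\begin{cor}\label{cor:cont}
Under Assumptions \ref{a:model}--\ref{a:gamma} with $\Gamma<3+2\sqrt2$, Theorem~\ref{thm:upper} holds for this procedure with $6Th\sqrt{D/\lambda}/\kappa$ added to the bound on $\|\hat\beta-\beta\|$. For fixed $d$, accuracy $\varepsilon$ is therefore attained in time polynomial in $T$, $1/\kappa$, $1/\alpha$ and $1/\varepsilon$.
\end{cor}

\section{Comparison with backward induction}

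We now consider what backward induction achieves in the setting of Corollary~\ref{cor:resp}. In the balanced trial, the $T$-stage form of robust Q-learning computes, for $t=T,\dots,1$, the pseudo-outcome
\[
\hat Y_t=Y+\sum_{u>t}S_u^\top\tilde\beta_u\{I(S_u^\top\tilde\beta_u>0)-A_u\}.
\]
It then obtains $\tilde\beta_t$ by regressing $\hat Y_t-\mu_t(H_t)$ on $(A_t-\frac12)S_t$. We give it the true nuisance function $\mu_t=\eta_t+\Delta_t/2$.

\begin{prop}\label{prop}
Let $0<p<1/2$, and suppose that $n$ patients are observed in the balanced trial.
\begin{itemize}
\item[(a)] Suppose that the law is in $\mathcal P(p)$ and that each $\eta_t$ also depends only on $R_t$. Let $\varepsilon,\alpha\in(0,1)$ and $n\ge16T^2\log(12T/\alpha)/(p\varepsilon^2)$. Then standard Q-learning with saturated models in $(R_t,A_t)$ estimates every blip to within $\varepsilon$, with probability at least $1-\alpha$.
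\item[(b)] There is an integer $L$, depending only on $p$, such that for every $T$ some law in $\mathcal P(p)$ satisfies \eqref{model} with $S_t=R_t$ and makes $\sqrt n(\tilde\beta_1-\beta_1)$ asymptotically normal with variance at least $4^{\lfloor(T-1)/L\rfloor}/T$.
\end{itemize}
\end{prop}

By part (a), the hardness in Corollary~\ref{cor:resp} comes from leaving the main effects free. By part (b), backward induction in the balanced trial does not give Theorem~\ref{thm:upper} for any $\Gamma>1$.

\section{Discussion}

With two stages, leaving the main effects unmodeled requires only a few additional regressions. With many stages, a worst-case guarantee is computationally feasible when treatment can change the distribution of later tailoring variables by a factor less than $3+2\sqrt2$. Under the standard complexity conjecture, it is infeasible for any larger factor.

The results have several limits. We have not settled the case $\Gamma=3+2\sqrt2$, nor that of continuous tailoring variables whose dimension grows with $T$. The polynomial in Theorem~\ref{thm:upper} has high degree and has not been optimized. We report no numerical study and make no claim about trials of realistic size. We assume a correct blip model and control over treatment assignment, whereas Ertefaie et al.\ (2021) also treat projections of the blips and observational data. Finally, Theorem~\ref{thm:hard} is a worst-case statement whose laws have exponentially small effects at late stages. It shows that a general guarantee above the threshold needs further assumptions, and does not imply that typical studies there are difficult.

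\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 501--555.
\item Arora, S. and Safra, S. (1998). Probabilistic checking of proofs: a new characterization of NP. \emph{J. ACM} 45, 70--122.
\item Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1--8.
\item Bri\"et, J., Regev, O. and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing} 13.
\item Cheung, Y. K., Chakraborty, B. and Davidson, K. W. (2015). Sequential multiple assignment randomized trial (SMART) with adaptive randomization for quality improvement in depression treatment program. \emph{Biometrics} 71, 450--459.
\item Dong, S., Van Roy, B. and Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
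\item Ertefaie, A., McKay, J. R., Oslin, D. and Strawderman, R. L. (2021). Robust Q-learning. \emph{J. Amer. Statist. Assoc.} 116, 368--381.
\item Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 634--652.
\item Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM} 42, 1115--1145.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item Guruswami, V., Raghavendra, P., Saket, R. and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12.
\item Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. E. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. \emph{Proc. ICML}.
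\item Kane, D., Liu, S., Lovett, S. and Mahajan, G. (2022). Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.
\item Kane, D., Liu, S., Lovett, S., Mahajan, G., Szepesv\'ari, C. and Weisz, G. (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.
\item Khot, S. (2002). Hardness results for coloring 3-colorable 3-uniform hypergraphs. \emph{Proc. FOCS}.
\item Krishnamurthy, A., Wu, Z. S. and Syrgkanis, V. (2018). Semiparametric contextual bandits. \emph{Proc. ICML}.
\item Lewis, G. and Syrgkanis, V. (2021). Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.
\item Littman, M. L. (1994). Memoryless policies: theoretical limitations and practical results. \emph{From Animals to Animats 3}.
\item Moshkovitz, D. (2014). Parallel repetition from fortification. \emph{Proc. FOCS}.
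\item Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{J. R. Statist. Soc. B} 65, 331--355.
\item Raz, R. (1998). A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 763--803.
\item Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. \emph{Proc. Second Seattle Symposium in Biostatistics}, 189--326.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.
\item Wallace, M. P. and Moodie, E. E. M. (2015). Doubly-robust dynamic treatment regimen estimation via weighted least squares. \emph{Biometrics} 71, 636--644.
\item Wang, R., Foster, D. P. and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? \emph{Proc. ICLR}; arXiv:2010.11895.
\item Weisz, G., Szepesv\'ari, C. and Gy\"orgy, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{Proc. ALT}; arXiv:2110.02195.
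\item Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{Proc. ICML}.
\end{list}}

\newpage
\section*{Supplementary material}

We begin with two general lemmas. The first supplies the constant in Theorem~\ref{thm:upper}, and the second supplies the matching constant in Theorem~\ref{thm:hard}.

\begin{lemma}\label{lem:sym}
If $(W,W')$ is integrable and has the same law as $(-W,-W')$, then $\E\bigl|W-|W'|\bigr|=\E\max(|W|,|W'|)$. If the pair is also Gaussian and $\var W\le\var W'$, this quantity is at most $\sqrt2\,\E|W'|$.
\end{lemma}

\begin{proof}
For real numbers, $\max(|w|,|w'|)=(|w+w'|+|w-w'|)/2$. Symmetry gives $\E|W-|W'||=\E|W+|W'||$, and the first claim follows by averaging. In the Gaussian case, the same identity gives
\begin{align*}
\E\max(|W|,|W'|)&=\sqrt{2/\pi}\;\frac{\{\var(W+W')\}^{1/2}+\{\var(W-W')\}^{1/2}}2\\
&\le\sqrt{2/\pi}\,(\var W+\var W')^{1/2}\le\sqrt2\,\E|W'|.\qedhere
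\end{align*}
\end{proof}

\begin{lemma}\label{lem:clt}
Let $0<p'<(2-\sqrt2)/4$, $\psi(w)=\max\{p'w,(1-p')w\}$ and $\bar q=(1+2p')/4$. There are positive constants $\delta,c_1,c_2$, depending only on $p'$, such that $1/\delta\ge2$ is an integer and the following holds. Let $\Omega$ be any finite set and let $y\in\R^\Omega$. Let $z_\sigma$, $\sigma\in\Omega$, be independent and uniform on $\{0,\dots,1/\delta-1\}$, and put $W_a=\sum_\sigma y_\sigma I(z_\sigma=a)$ for $a=0,1$. Then
\[
\E\psi\{\min(W_0,W_1)\}\ge\bar q\,\E W_0+c_1\|y\|-c_2\|y\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $G_0,G_1$ be independent standard normal variables with minimum $G_*$. Then $\E G_*=-1/\sqrt\pi$, $\E|G_*|=\sqrt{2/\pi}$ and $P(G_*>0)=1/4$. Since $\psi(w)=\{w+(1-2p')|w|\}/2$,
\[
\chi:=\E\psi(G_*)=\frac{\sqrt2(1-2p')-1}{2\sqrt\pi}>0.
\]
Choose $\delta\le1/2$ with $1/\delta$ an integer and $\sqrt\delta\le\chi/4$. Let $q=1-p'$ when $G_*>0$ and $q=p'$ otherwise, so that $\E q=\bar q$. For every real $w$,
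\begin{equation}\label{gauss}
\E\psi(w+\sqrt\delta G_*)\ge\E\{q\,(w+\sqrt\delta G_*)\}=\bar qw+\chi\sqrt\delta.
\end{equation}

By homogeneity, assume $\|y\|=1$, and take $w=\E W_0=\E W_1$. The centered vector $\tilde W=(W_0-w,W_1-w)$ has covariance $\delta I_2-\delta^2\mathbf1\mathbf1^\top$. Let $\tilde G$ be a centered Gaussian vector with that covariance. Adding an independent $N(0,\delta^2)$ variable to both coordinates of $\tilde G$ gives the law of $\sqrt\delta(G_0,G_1)$. The function $\psi\{w+\min(\cdot,\cdot)\}$ is 1-Lipschitz for the maximum norm, and hence for the Euclidean norm. Thus \eqref{gauss} implies
\[
\E\psi\{\min(W_0,W_1)\}\ge\bar qw+\chi\sqrt\delta-\delta-\mathsf d(\tilde W,\tilde G),
\]
where $\mathsf d$ is the Wasserstein distance of order one.

Along any sequence of unit vectors $y$, of any dimensions, with $\|y\|_\infty\to0$, Lindeberg's theorem gives $\tilde W\to\tilde G$ in law. Second moments are bounded, so $\mathsf d\to0$ as well. Hence there is $\vartheta>0$, depending only on $\delta$ and $\chi$, such that $\mathsf d\le\chi\sqrt\delta/4$ whenever $\|y\|_\infty\le\vartheta$. Otherwise $\mathsf d\le2\sqrt{2\delta}\le2\|y\|_\infty/\vartheta$. Since $\delta\le\chi\sqrt\delta/4$, the lemma holds with $c_1=\chi\sqrt\delta/2$ and $c_2=2/\vartheta$.
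\end{proof}

\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:cont}}

For a cell $c=(t,s)$, let $\nu_c$ be the average of the infimum and the supremum of $P^\pi(S_t=s)$ over regimes. Assumption~\ref{a:gamma} gives
\begin{equation}\label{band}
|P^\pi(S_t=s)-\nu_c|\le\rho\nu_c\qquad\text{for every }\pi.
\end{equation}

\begin{lemma}\label{lem:cohort}
Let $\zeta\in\R^k$ have a symmetric law and identity covariance, and let $(b,m)=L\zeta$ for a fixed matrix $L$. Suppose that a patient receives $A_t=I(S_t^\top b_t>0)$, and let $Z=\E(\zeta U^\top)$. Then
\[
\sqrt k\,\|ZL\|\ge\frac12\sum_c\nu_c\bigl\{\E|s_c^\top b|-\rho\,\E\max(|m_c|,|s_c^\top b|)\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $p_c(\zeta)$ be the probability of visiting cell $c$ given $\zeta$. The treatment rule makes $(2A_t-1)S_t^\top b_t=|S_t^\top b_t|$. Therefore
\[
\sqrt k\,\|ZL\|\ge-\tr(ZL)=-\E(U^\top L\zeta)=\frac12\sum_c\E\bigl\{p_c(\zeta)(|s_c^\top b|-m_c)\bigr\}.
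\]
By \eqref{band} and $\E m_c=0$, the summand is at least $\nu_c\E|s_c^\top b|-\rho\nu_c\E\bigl|m_c-|s_c^\top b|\bigr|$. Apply the first part of Lemma~\ref{lem:sym}.
\end{proof}

To cover both results, we retain $\|S_t\|\le1$ and Assumptions \ref{a:gamma} and \ref{a:finite}, and otherwise assume only that
\begin{equation}\label{weak}
|\Delta_t(H_t)-S_t^\top\beta_t|\le\omega\le1,\qquad\|\beta\|^2\le T/\lambda,\qquad\E(S_tS_t^\top)\succeq\tfrac\lambda2I_d,
\end{equation}
with the expectation taken in the balanced trial. Assumptions \ref{a:model} and \ref{a:design} and the bound $|\Delta_t|\le1$ give $\|\beta_t\|^2\le1/\lambda$. So \eqref{weak} holds with $\omega=0$ in Theorem~\ref{thm:upper}. In Corollary~\ref{cor:cont}, rounding moves $S_t$ by at most $h$, does not increase its norm, and preserves Assumption~\ref{a:gamma}. Since $(\sqrt\lambda-h)^2\ge\lambda/2$, the rounded variables satisfy \eqref{weak} with $\omega=h/\sqrt\lambda$.

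\medskip\noindent\emph{Step 1: cohort $j$ detects $C_j$.}
Condition on the earlier cohorts. Write $C=C_j$, and let $Z_j$ be the conditional mean of $\hat Z_j$. Let $L$ be the matrix formed by the first $D$ columns of $C$, multiplied on the right by the square root of the pseudoinverse of $C_{bb}$. The top block of $L$ is $C_{bb}^{1/2}$, so cohort $j$ is treated as in Lemma~\ref{lem:cohort} with $k=D$. Also $LL^\top\preceq C$, because the Schur complement of $C_{bb}$ in $C$ is positive semidefinite. For $(b,m)=L\zeta$ it follows that
\[
\var m_c\le C_{cc}\le\sigma_c^2,\qquad\text{where }\sigma_c^2=s_c^\top C_{bb}s_c=\var(s_c^\top b)\le1.
\]
Applying \eqref{band} to the balanced trial and using \eqref{weak},
\[
\sum_c\nu_c\sigma_c\ge\sum_c\nu_c\sigma_c^2\ge\frac\lambda{2(1+\rho)}.
\]
Lemmas \ref{lem:sym} and \ref{lem:cohort} now give
\[
\sqrt D\,\|Z_jL\|\ge\frac{1-\sqrt2\rho}2\sqrt{\frac2\pi}\,\frac\lambda{2(1+\rho)}\ge\kappa.
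\]
Hence $\|Z_jC_j^{1/2}\|\ge\|Z_jL\|\ge\kappa/\sqrt D$.

\medskip\noindent\emph{Step 2: the cohorts together detect all of $\mathcal C$.}
We have $\|U\|^2\le T/2$. Therefore $\E\|\hat Z_j-Z_j\|^2\le DT/(2n)$, and Bessel's inequality gives $\|Z_j\|^2\le T/2$. By Markov's inequality and the condition on $n$, with probability at least $1-\alpha/2$,
\begin{equation}\label{event}
\|\hat Z_j-Z_j\|\le\kappa/\sqrt{8DK}\qquad\text{for all }j.
\end{equation}
Every $C\in\mathcal C$ has trace at most $1+K\le2K$, so $\mathcal C$ has diameter at most $4K$. On the event \eqref{event}, we have $\|G_j\|\le\|\hat Z_j\|^2\le T$ and
\[
\ip{G_j}{C_j}^{1/2}=\|\hat Z_jC_j^{1/2}\|\ge\frac\kappa{\sqrt D}-\frac{\kappa\sqrt{2K}}{\sqrt{8DK}}=\frac\kappa{2\sqrt D}.
\]
Let $\tau=4KT^{-1}M^{-1/2}$ be the step size. Projection onto $\mathcal C$ is nonexpansive, so for every $C\in\mathcal C$,
\[
\|C_{j+1}-C\|^2\le\|C_j-C\|^2-2\tau\ip{G_j}{C_j-C}+\tau^2T^2.
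\]
Summing over $j$ gives $\avg_j\ip{G_j}{C_j-C}\le4KT/\sqrt M\le\kappa^2/(8D)$. By homogeneity,
\begin{equation}\label{cert}
\avg_j\ip{G_j}C\ge\frac{\kappa^2}{8D}\tr C_{bb}\qquad\text{for all }C\in\mathcal K.
\end{equation}

\medskip\noindent\emph{Step 3: the estimator.}
Let $f^2=\avg_j\|\hat y_j+\hat Z_j\theta^*\|^2$. Given the earlier cohorts, $\hat y_j+\hat Z_j\theta^*$ is an average of $n$ independent copies of $\zeta(Y+U^\top\theta^*)$. By \eqref{weak}, $|U^\top\theta^*-\sum_tr_t|\le T\omega$. Hence \eqref{regret} and Bessel's inequality bound the norm of the conditional mean by $T\omega$. Since $|Y+U^\top\theta^*|\le3T$, the conditional covariance of the average has trace at most $9DT^2/n$. By the triangle and Markov inequalities, with probability at least $1-\alpha/2$,
\begin{equation}\label{noise}
f\le T\omega+3T\sqrt{2D/(\alpha n)}.
\end{equation}

Now fix the data, and let $\hat\theta=(\hat\beta,\hat m)$ and $\hat\Theta$ minimize \eqref{sdp}. Since $\hat\Theta\succeq\hat\theta\hat\theta^\top$, there is a random vector $\tilde\theta$ with mean $\hat\theta$ and second moment $\hat\Theta$. Write $\tilde\E$ for expectation over $\tilde\theta$. The pair $(\theta^*,\theta^*\theta^{*\top})$ is feasible, so $\avg_j\tilde\E\|\hat y_j+\hat Z_j\tilde\theta\|^2\le f^2$. Put $C=\tilde\E(\tilde\theta-\theta^*)(\tilde\theta-\theta^*)^\top$. The triangle inequality gives $\avg_j\ip{G_j}C\le4f^2$. Moreover,
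\[
C_{cc}-s_c^\top C_{bb}s_c=\bigl(\hat\Theta_{cc}-s_c^\top\hat\Theta_{bb}s_c\bigr)-2\bigl\{\hat m_c|s_c^\top\beta|-(s_c^\top\hat\beta)(s_c^\top\beta)\bigr\}\le0,
\]
because $\hat\Theta\in\mathcal K$ and $\hat m_c\ge|s_c^\top\hat\beta|$. Thus $C\in\mathcal K$, and \eqref{cert} yields $\|\hat\beta-\beta\|^2\le\tr C_{bb}\le32Df^2/\kappa^2$. With \eqref{noise}, this gives
\[
\|\hat\beta-\beta\|\le\frac{24DT}{\kappa\sqrt{\alpha n}}+\frac{6T\omega\sqrt D}\kappa.
\]
Finally, under $\hat\pi$ the regret $r_t$ is nonzero only if $I(S_t^\top\hat\beta_t>0)\ne I(S_t^\top\beta_t>0)$ for the original $S_t$. In that case $r_t\le\|\hat\beta_t-\beta_t\|$. The bound on $V^*-V(\hat\pi)$ follows from \eqref{regret} and the Cauchy--Schwarz inequality.\qed

\section{Proof of Theorem \ref{thm:hard}}

Auxiliary symbols introduced in this section are local to it.

An instance of \emph{label cover} consists of a bipartite graph with vertex classes $\mathcal L$ and $\mathcal R$, regular on each side, finite alphabets $\Sigma$ and $\Sigma'$, and a map $f_e:\Sigma\to\Sigma'$ for each edge $e$. Labelings $F:\mathcal L\to\Sigma$ and $F':\mathcal R\to\Sigma'$ satisfy $e=(l,r)$ if $f_e(F(l))=F'(r)$. We use the following consequence of the PCP and parallel repetition theorems (Arora and Safra, 1998; Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

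\begin{quote}
For every $\epsilon_0>0$ there are fixed alphabets for which it is NP-hard to distinguish \emph{yes instances}, in which all edges can be satisfied, from \emph{no instances}, in which at most a fraction $\epsilon_0$ can be satisfied.
\end{quote}

\subsection{From label cover to a subspace}

\begin{lemma}\label{lem:subspace}
For every $\epsilon>0$ there are $\epsilon_0>0$ and a finite set $\Omega$ with the following property. From a label cover instance one can compute, in polynomial time, a finite set $\mathcal V$ and a rational subspace $\mathcal H$ of the vectors $x=(x_v)_{v\in\mathcal V}$, $x_v\in\R^\Omega$, such that:
\begin{itemize}
\item[(i)] for a yes instance, $\mathcal H$ contains an $x$ for which every $x_v$ is a standard basis vector;
\item[(ii)] for a no instance, $\avg_v\|x_v\|_\infty\le\epsilon\avg_v\|x_v\|$ for every $x\in\mathcal H$.
\end{itemize}
\end{lemma}

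\begin{proof}
\emph{Construction.} Fix integers $k$ and $J$. Let $\mathcal V=(\mathcal L^k)^J$ and $\Omega=(\Sigma^k)^J$, viewed as arrays of $J$ blocks of length $k$. A random \emph{test} is generated as follows. Choose uniformly and independently a block $j$, positions $i,i'\in\{1,\dots,k\}$ and a vertex $r\in\mathcal R$. Choose two independent uniform edges $e=(l,r)$ and $e'=(l',r)$ at $r$. Form $v,v'\in\mathcal V$ by placing $l$ at position $(j,i)$ of $v$ and $l'$ at position $(j,i')$ of $v'$. Fill the rest of block $j$ uniformly and independently in the two arrays. Outside block $j$, give both arrays the same independent uniform entries. Each of $v$ and $v'$ is then uniform on $\mathcal V$ and independent of $j$.

For $\sigma\in\Omega$, let $\sigma_{-j}$ omit block $j$, and define
\[
\phi(\sigma)=(\sigma_{-j},f_e(\sigma_{j,i})),\qquad\phi'(\sigma)=(\sigma_{-j},f_{e'}(\sigma_{j,i'})).
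\]
Let $\mathcal H$ consist of the $x$ such that, for every test and every value $o$,
\begin{equation}\label{H}
\sum_{\sigma:\,\phi(\sigma)=o}x_v(\sigma)=\sum_{\sigma:\,\phi'(\sigma)=o}x_{v'}(\sigma).
\end{equation}
There are polynomially many equations. For a yes instance, apply a satisfying labeling $F$ to every entry of $v$, and let $x_v$ be the indicator of the resulting element of $\Omega$. Then \eqref{H} holds, which proves (i). From now on consider a no instance.

\emph{A weighted soundness bound.} Say that two maps $\Phi,\Phi':\mathcal V\to\Omega$ \emph{pass} the test if $\phi(\Phi(v))=\phi'(\Phi'(v'))$. Put $\epsilon_1=\sqrt{\epsilon_0}+1/k$. We claim that for all such maps and all $E\subseteq\mathcal V$,
\begin{equation}\label{small}
P(v\in E,\ v'\in E,\ \text{pass})\le\epsilon_1P(v\in E).
\end{equation}
Condition on $j$ and on the shared entries. Then $E$ induces a subset of $\mathcal L^k$, of density $\varrho$ say. We bound the conditional probability in two ways.

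First, condition also on $i,i'$ and on the filler entries. Then $\Phi(v)_{j,i}$ is a function of $l$, and $\Phi'(v')_{j,i'}$ is a function of $l'$. The former labels $\mathcal L$. Applying $f_{e'}$ to the latter, for a random edge $e'$ at each $r$, labels $\mathcal R$ at random. The pass probability is the expected fraction of edges that these labelings satisfy, so it is at most $\epsilon_0$.

Second, let $g_i(l)$ be the probability that a uniform block lies in the induced subset given that its $i$th entry is $l$, and put $g=\avg_ig_i$. The functions $g_i-\varrho$, each of a different entry, are projections of the indicator of the subset onto orthogonal subspaces. So $\var g\le\avg_i\var g_i\le\varrho/k$. The probability that both arrays lie in $E$ is thus $\E\{g(l)g(l')\}\le\E g(l)^2\le\varrho^2+\varrho/k$.

Since $\min(\epsilon_0,\varrho^2+\varrho/k)\le\epsilon_1\varrho$, claim \eqref{small} follows. Now fix $x\in\mathcal H$ and put $w_v=\|x_v\|$. Integrating \eqref{small} over the level sets of $w$ gives
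\begin{equation}\label{weighted}
\E\{\min(w_v,w_{v'})I(\text{pass})\}\le\epsilon_1\E w_v.
\end{equation}

\emph{Large coordinates rarely meet.} A \emph{$j$-fiber} is the set of all $\sigma\in\Omega$ with a given $\sigma_{-j}$. It has $|\Sigma|^k$ elements. For $y\in\R^\Omega$, let
\[
d_j(y)=\max_{\mathcal F}\Bigl\{\sum_{\sigma\in\mathcal F}|y(\sigma)|-\max_{\sigma\in\mathcal F}|y(\sigma)|\Bigr\},
\]
where $\mathcal F$ ranges over the $j$-fibers. The expression in braces does not increase when $\mathcal F$ is replaced by a subset, with the convention that an empty maximum is zero. At most $J^{2/5}$ coordinates of $y$ exceed $J^{-1/5}\|y\|$ in absolute value. Two distinct elements of $\Omega$ share a $j$-fiber for at most one $j$. So for all but $J^{4/5}$ values of $j$, no fiber contains two of these large coordinates, and $d_j(y)\le|\Sigma|^kJ^{-1/5}\|y\|$. For the other values, $d_j(y)\le|\Sigma|^k\|y\|$. Hence
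\begin{equation}\label{defect}
\avg_jd_j(y)\le2|\Sigma|^kJ^{-1/5}\|y\|.
\end{equation}

\emph{Conclusion.} Let $\Phi(v)$ maximize $|x_v(\cdot)|$. Draw $\Phi'(v)$ with probabilities $x_v(\sigma)^2/w_v^2$, arbitrarily if $w_v=0$. For a given test, define
\[
\xi=\min\Bigl[\|x_v\|_\infty,\ \max\bigl\{|x_{v'}(\sigma)|:\phi'(\sigma)=\phi(\Phi(v))\bigr\}\Bigr].
\]
Each sum in \eqref{H} runs over a subset of a $j$-fiber. Taking $o=\phi(\Phi(v))$ therefore gives
\begin{equation}\label{top}
\|x_v\|_\infty\le\xi+d_j(x_v)+d_j(x_{v'}).
\end{equation}
Given the test, the maps pass with probability at least $\xi^2/w_{v'}^2$, where $0/0=0$. Also $\xi\le\min(w_v,w_{v'})$. Averaging \eqref{weighted} over $\Phi'$ yields $\E(\xi^3/w_{v'}^2)\le\epsilon_1\E w_v$. By H\"older's inequality,
\[
\E\xi\le\{\E(\xi^3/w_{v'}^2)\}^{1/3}(\E w_{v'})^{2/3}\le\epsilon_1^{1/3}\E w_v.
\]
With \eqref{defect} and \eqref{top}, this gives $\E\|x_v\|_\infty\le(\epsilon_1^{1/3}+4|\Sigma|^kJ^{-1/5})\E w_v$. Choose $\epsilon_0$ and $k$ so that $\epsilon_1^{1/3}\le\epsilon/2$. This fixes $\Sigma$. A sufficiently large $J$ then proves (ii).
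\end{proof}

\subsection{From the subspace to a trial}

Since $\Gamma>3+2\sqrt2$, we have $p<(2-\sqrt2)/4$. Fix dyadic rationals $p'$ and $\mu_0$ with $p<p'<(2-\sqrt2)/4$ and $p/p'\le\mu_0<1$. Take $\psi,\bar q,\delta,c_1,c_2$ from Lemma~\ref{lem:clt}, apply Lemma~\ref{lem:subspace} with $\epsilon=c_1/(2c_2)$, and set
\[
\varepsilon_\Gamma=(1-\mu_0)\bar q/32.
\]

Consider a label cover instance of encoding length $n_0$. Let $\mathcal I=\mathcal V\times\{0,\dots,1/\delta-1\}^\Omega$. For $i=(v,z)\in\mathcal I$ and $a\in\{0,1\}$, define vectors $\ell_{ia}$ and $g$ in $\mathcal H$ by
\[
\ip{\ell_{ia}}x=\sum_\sigma x_v(\sigma)I(z_\sigma=a)\quad\text{for all }x\in\mathcal H,\qquad g=\bar q\avg_i\ell_{i0}.
\]
They are rational, can be computed in polynomial time by orthogonal projection, and have norm at most $|\Omega|^{1/2}$. Choose a rational $\gamma\le\min\{1,c_1/(2|\mathcal V|)\}$ such that $1/\gamma$ is a positive integer of order $|\mathcal V|$. For a no instance, Lemmas \ref{lem:clt} and \ref{lem:subspace} give
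\begin{equation}\label{drift}
\avg_i\psi\bigl(\min_a\ip{\ell_{ia}}x\bigr)-\ip gx\ge\frac{c_1}2\avg_v\|x_v\|\ge\gamma\|x\|\qquad\text{for all }x\in\mathcal H.
\end{equation}

For a no instance, put $x^*=0$. For a yes instance, let $x^*$ be the vector of Lemma~\ref{lem:subspace}(i) divided by $16\delta$, so that $\ip g{x^*}=\bar q/16$. In both cases,
\begin{equation}\label{comp}
\min_a\ip{\ell_{ia}}{x^*}=0\quad\text{for every }i,\qquad\avg_i\ip{\ell_{i0}+\ell_{i1}}{x^*}\le1/8.
\end{equation}

\medskip\noindent\emph{The law.} Define
\[
\Lambda=3|\Omega|,\qquad R=\frac{2\Lambda^2}{\mu_0\gamma},\qquad\tau=\frac{\Lambda^2}{R^2}\le\frac14,\qquad w_j=\tau(1-\tau)^{j-1},\qquad J_0=\lceil n_0/\tau\rceil.
\]
Stage 1 is followed by $J_0$ rounds, each containing one stage for every $i\in\mathcal I$ in a fixed order. Thus $T=1+J_0|\mathcal I|$ is polynomial in $n_0$. Along each trajectory we compute vectors $u_t\in\mathcal H$, where $u_t$ is a function of $(H_t,A_t)$.

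At stage 1, $S_1$ is a fair coin. Put $\mu=1$ if $S_1A_1=1$ and $\mu=\mu_0$ otherwise, and set $u_1=\mu g$. At the start of round $j$, let
\[
e_j=u-\mu(1-\tau)^{j-1}g,
\]
where $u$ is the most recent vector. Define $e_{J_0+1}$ in the same way from $u_T$. At the stage $t$ of round $j$ that belongs to $i$, let $a_t$ be the smallest minimizer of $\ip{\ell_{ia}}{e_j}$ over $a$. Let
\[
q_t=\begin{cases}\mu(1-p')&\text{if }\ip{\ell_{ia_t}}{e_j}>0,\\ \mu p'&\text{otherwise.}\end{cases}
\]
Then $q_t\in[p,1-p]$. Draw $S_t$ from the Bernoulli law with mean $q_t$. After $A_t$ has been assigned, put
\begin{equation}\label{update}
u_t=u_{t-1}-\frac{w_j}{|\mathcal I|}\,k_t,\qquad k_t=S_t\ell_{iA_t}-(S_t-q_t)\ell_{ia_t}.
\end{equation}
Finally, let $Y$ be Bernoulli with mean
\begin{equation}\label{outcome}
\tfrac12-\varepsilon_\Gamma S_1A_1+\ip{u_T}{x^*}.
\end{equation}
Checking the cases $S_t=0$ and $S_t=1$ shows that $|\ip{k_t}{x^*}|\le\ip{\ell_{i0}+\ell_{i1}}{x^*}$. Since $\sum_jw_j\le1$, \eqref{comp} gives $|\ip{u_T}{x^*}|\le3/16$, so \eqref{outcome} is a probability. Only the outcome depends on $x^*$. Everything else can be generated exactly, in polynomial time, from the instance.

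\medskip\noindent\emph{The blip model holds.} We show by backward induction that
\[
Q_t(H_t,A_t)=\tfrac12-\varepsilon_\Gamma S_1A_1+\ip{u_t}{x^*}.
\]
For $t=T$ this is \eqref{outcome}. For $t\ge2$, \eqref{comp} and \eqref{update} give
\[
\max_{A_t}\ip{u_t}{x^*}=\ip{u_{t-1}}{x^*}+\frac{w_j}{|\mathcal I|}(S_t-q_t)\ip{\ell_{ia_t}}{x^*}.
\]
Both $a_t$ and $q_t$ are functions of $(H_{t-1},A_{t-1})$. The last term therefore has conditional mean zero, which completes the induction. It follows that $\Delta_t=\beta_tS_t$, with
\[
\beta_1=(1-\mu_0)\ip g{x^*}-\varepsilon_\Gamma,\qquad\beta_t=\frac{w_j}{|\mathcal I|}\ip{\ell_{i0}-\ell_{i1}}{x^*}\quad(t\ge2).
\]
So $\beta_1=\varepsilon_\Gamma$ for a yes instance and $\beta_1=-\varepsilon_\Gamma$ for a no instance. In both cases the law belongs to the class in the theorem.

\medskip\noindent\emph{For a no instance, $u_T$ is always small.} At the stage $t$ of round $j$ that belongs to $i$, whatever the values of $S_t$ and $A_t$,
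\[
\ip{k_t}{e_j}=S_t\ip{\ell_{iA_t}-\ell_{ia_t}}{e_j}+q_t\ip{\ell_{ia_t}}{e_j}\ge\mu\,\psi\bigl(\min_a\ip{\ell_{ia}}{e_j}\bigr).
\]
Also $e_{j+1}-e_j=w_j(\mu g-\avg_tk_t)$, where the average is over the stages of round $j$. This vector has norm at most $w_j\Lambda$. Since $e_j\in\mathcal H$, \eqref{drift} implies
\begin{equation}\label{blackwell}
\|e_{j+1}\|^2\le\|e_j\|^2-2w_j\mu_0\gamma\|e_j\|+w_j^2\Lambda^2.
\end{equation}
We claim that $\|e_j\|\le Rw_j$ for all $j$. This holds for $e_1=0$. The right side of \eqref{blackwell} is convex in $\|e_j\|$. At the endpoints $0$ and $Rw_j$ it equals $\tau R^2w_j^2$ and $(1-3\tau)R^2w_j^2$, respectively. Both values are at most $(1-\tau)^2R^2w_j^2=R^2w_{j+1}^2$, which proves the claim. Since $R\tau\le\Lambda$, every trajectory satisfies
\begin{equation}\label{tiny}
\|u_T\|\le(1-\tau)^{J_0}(\|g\|+R\tau)\le2\Lambda\,2^{-n_0}.
\end{equation}

\subsection{The reduction}

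Suppose that the procedure in the theorem exists. Given a label cover instance, run the procedure, up to its polynomial time bound, on simulated patients. Generate their covariates as above, and answer any query about $q_t$ exactly. If a patient finishes with $\|u_T\|>2\Lambda2^{-n_0}$, stop and answer yes. Otherwise give that patient a Bernoulli outcome with mean $\frac12-\varepsilon_\Gamma S_1A_1$. If the simulation is never stopped in this way, answer yes exactly when the procedure reports $\beta_1>0$.

For a no instance, \eqref{tiny} shows that the simulation is never stopped. It is exact because $x^*=0$. The answer is therefore correct with probability at least $2/3$.

For a yes instance, couple the simulation with a run under the true law, using the same randomness. If the simulation is stopped, its answer is correct. Until then, each simulated outcome differs from the true one with probability at most $2\Lambda2^{-n_0}\|x^*\|$. Both $\|x^*\|=|\mathcal V|^{1/2}/(16\delta)$ and the number of patients are polynomial in $n_0$. The answer is therefore correct with probability at least $2/3-o(1)$.

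This is a randomized polynomial-time algorithm with bounded error for an NP-hard problem, so $\mathrm{NP}\subseteq\mathrm{BPP}$.\qed

\section{Proofs of the remaining results}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Let $\mathcal A=\{(b,m):\|b\|=1,\ |m_c|\le|s_c^\top b|\text{ for all }c\}$. Make three changes to the procedure of Section~\ref{sec:alg}. First, replace $\mathcal C$ by its compact convex subset $\mathcal C^\circ=\operatorname{conv}\{xx^\top:x\in\mathcal A\}$. Second, in cohort $j$ draw $(b,m)$ from a finitely supported symmetric law on $\mathcal A$ with second moment $C_j$. Write $C_j=LL^\top$ with $L$ of full column rank $k\le D+N$, and define $\zeta$ by $(b,m)=L\zeta$. Then $\zeta$ is symmetric with identity covariance. Third, minimize $\avg_j\|\hat y_j+\hat Z_j\theta\|^2$ over the vectors $\theta=(b,(|s_c^\top b|)_c)$ with $\|b\|^2\le B$.

On $\mathcal A$ we have $\max(|m_c|,|s_c^\top b|)=|s_c^\top b|\ge(s_c^\top b)^2$. Lemma~\ref{lem:cohort}, \eqref{band} and Assumption~\ref{a:design} give
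\[
\sqrt k\,\|Z_jL\|\ge\frac{1-\rho}2\,\frac\lambda{1+\rho}\ge\kappa.
\]
This replaces Step 1 in the proof of Theorem~\ref{thm:upper}. Step 2 and \eqref{noise} use only the first two moments of $\zeta$, so they hold with $D+N$ in place of $D$. In particular, \eqref{cert} holds for nonnegative multiples of elements of $\mathcal C^\circ$. The error $\hat\theta-\theta^*$ is a multiple of an element of $\mathcal A$, and $\avg_j\|\hat Z_j(\hat\theta-\theta^*)\|^2\le4f^2$. The conclusion follows as in Step 3.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:resp}]
Take $S_t=(1-R_t,R_t)^\top$. Every law in $\mathcal P(p)$ satisfies Assumptions \ref{a:model}--\ref{a:finite} with $\lambda=p$ and $\Gamma=(1-p)/p$. This $\Gamma$ is below $3+2\sqrt2$ exactly when $p>p^*$. Theorems \ref{thm:info} and \ref{thm:upper} give the positive statements. For $p<p^*$, the laws of Theorem~\ref{thm:hard} belong to $\mathcal P(p)$, with their binary covariate as $R_t$. By \eqref{regret}, a wrong first treatment for patients with $R_1=1$ loses at least $\varepsilon_\Gamma/2$ in value. A table learned with $\varepsilon=\varepsilon_\Gamma/4$ therefore reveals the sign of $\beta_1$.
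\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(a) The fitted $\hat Q_t(r,a)$ is the average of $\max_{a'}\hat Q_{t+1}(R_{t+1},a')$, or of $Y$ when $t=T$, over the patients with $(R_t,A_t)=(r,a)$. Its error is at most $\|\hat Q_{t+1}-Q_{t+1}\|_\infty$ plus the error of the same average formed with the true $Q_{t+1}$. Given which patients are in the group, the latter averages independent variables in $[0,1]$ with mean $Q_t(r,a)$. By Chernoff's bound, all $4T$ groups contain at least $np/4$ patients, except with probability at most $4Te^{-np/16}$. By Hoeffding's inequality, the probability that some group of at least this size has an error above $\varepsilon/(2T)$ is at most $8Te^{-np\varepsilon^2/(8T^2)}$. These two probabilities sum to at most $\alpha$. Adding over stages, each Q-function is estimated to within $\varepsilon/2$, and each blip to within $\varepsilon$.

(b) Let $\rho=1-2p$, and let $L\ge48/\rho^2$ be odd. Put $\xi_t=2A_t-1$, and include independent random signs $\xi_{1-L},\dots,\xi_0$ among the baseline covariates. Let $B_t=\operatorname{sign}(\xi_{t-L}+\dots+\xi_{t-1})$. Given the past, let $S_t$ be Bernoulli with mean $(1-\rho B_t)/2$. Let $Y$ be Bernoulli with mean $\frac12-\sum_tA_tS_t/(4T)$. Backward induction shows that $Q_t=\frac12-\sum_{u\le t}A_uS_u/(4T)$. So the law is in $\mathcal P(p)$ and \eqref{model} holds with $\beta_t=-1/(4T)$.

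Let $e=Y-\E(Y\mid H_T,A_T)$ and $\delta_t=\tilde\beta_t-\beta_t$, and let $\mathbb P_n$ denote the sample average. As long as the later estimates are negative, the normal equation at stage $t$ is
\[
\tfrac12\mathbb P_n(S_t)\,\delta_t+\sum_{u>t}\mathbb P_n(\xi_tS_tA_uS_u)\,\delta_u=\mathbb P_n(\xi_tS_te).
\]
The solution of this triangular system tends to zero in probability. With probability tending to one, it therefore gives negative estimates and coincides with the error of robust Q-learning.

Changing the signs of all the $\xi_t$ shows that $\E(\xi_tB_tB_u)=0$. Hence $\E(\xi_tS_tA_uS_u)=-\rho\,\E(\xi_tB_u)/8$ for $u>t$. Here $\E(\xi_tB_u)$ equals $\E|\xi_1+\dots+\xi_L|/L$ if $u-t\le L$, and zero otherwise. Since $\E S_t=1/2$,
\[
\delta_t=w\sum_{t<u\le\min(t+L,T)}\delta_u+4\,\mathbb P_n(\xi_tS_te)+o_p(n^{-1/2}),\qquad w=\frac{\rho\,\E|\xi_1+\dots+\xi_L|}{2L}.
\]
The sum of $L$ independent signs has second moment $L$ and fourth moment at most $3L^2$. By H\"older's inequality its mean absolute value is at least $\sqrt{L/3}$, so $wL\ge2$. Solving the recursion gives $\delta_1=4\mathbb P_n(e\sum_tg_t\xi_tS_t)+o_p(n^{-1/2})$. Here $g_t$ is the total weight of the increasing paths from $1$ to $t$ with steps of length at most $L$, where a path of $k$ steps has weight $w^k$. Counting the paths with $k=\lfloor(T-1)/L\rfloor$ steps gives $\sum_tg_t\ge(wL)^k\ge2^k$. The variables $\xi_tS_t$ are orthogonal with second moment $1/2$, and $\var(Y\mid H_T,A_T)\ge3/16$. By the central limit theorem, $\sqrt n\,\delta_1$ is asymptotically normal with variance at least $\frac32\sum_tg_t^2\ge4^k/T$.
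\end{proof}

\end{document}
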